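# Matrix completion below the degrees of freedom: Identifiability without well-posedness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how few entries can identify a real $n_1\times n_2$ matrix of rank $r$, where $n_1\le n_2$. The well-posedness condition of Shapiro, Xie and Zhang requires $r(n_1+n_2-r)$ entries, as does uniqueness for generic or complex matrices. We show that the least number for which a real solution can be locally unique is exactly $\min\{r(n_1+n_2-r),\,rn_2+n_1\}$. We also construct globally unique minimum rank solutions with $rn_2+o(r)n_1$ observed entries. For large square matrices of large rank, uniqueness is therefore possible with about half as many entries as degrees of freedom, and not with fewer. Finally, we find the effect of dropping well-posedness on the chi-square test for the rank.

## I. Introduction

In matrix completion one observes $m$ entries of a matrix and uses its low rank to recover the others. An $n_1\times n_2$ matrix of rank $r$ has
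$$d_r:=r(n_1+n_2-r)$$
degrees of freedom, and $m\ge d_r$ is commonly quoted as the basic requirement for recovery (see, e.g., [2, Section 16.4]). The algebraic theory of deterministic patterns [3]–[6] is mainly concerned with generic matrices, for which this requirement is indeed necessary.

Shapiro, Xie and Zhang [1] consider uniqueness for a given real matrix. They show that a tangent space condition, called *well-posedness*, implies local uniqueness. Well-posedness forces $m\ge d_r$, or equivalently
$$r\le \mathfrak R(n_1,n_2,m):=(n_1+n_2)/2-\sqrt{(n_1+n_2)^2/4-m}.$$
Above this rank they obtain non-uniqueness almost surely. They remark that well-posedness may not be necessary, which leaves open how far above $\mathfrak R$ a unique solution can lie.

In this paper we answer that question. For $n\times n$ matrices with $2\le r\le n-2$, where $d_r=2rn-r^2$, we prove the following.

1. No solution of rank $r$ is locally unique with fewer than $(r+1)n$ entries.
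2. An explicit matrix is locally unique with exactly $(r+1)n$ entries.
3. For $n$ large in terms of $r$, a globally unique solution exists with $(r+o(r))n$ entries.

Thus the rank of a unique solution never exceeds $2\mathfrak R$, and the factor 2 is best possible. To our knowledge, no previous result gives the minimum number of entries, or its leading term, for either kind of uniqueness.

Related effects of working over the reals are known. Frameworks can be rigid without being infinitesimally rigid [7]. Xu [8] found 11 linear measurements that separate all real $4\times4$ matrices of rank one, whereas the complex case needs 12; those measurements are not entries. Encoding polynomial equations by entries is familiar from hardness proofs (e.g., [9]), and small savings are easy to obtain in this way (see Section V-B). The difficulty is to save almost $r$ entries per row.

Our local example is built on the cyclically symmetric point of the positive Grassmannian, studied by Rietsch and by Karp (see [10]). In rank two, Tabachnikov [11] and Ogranovich [12] proved extremal properties of this point. Our use of geometric means and a maximum principle adapts Ogranovich's argument to higher rank. The global construction uses a different method.

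Section II fixes the setting and Section III states the main results. Section IV treats the rank test, Section V gives two small examples, and Section VI concludes. Proofs are in the Appendix.

We write $e_1,\dots,e_r$ for the standard basis of $\mathbb R^r$, $\mathbf 1$ for the vector of ones, and $A^{-\top}$ for the inverse transpose. Matrix norms are Frobenius norms.

## II. Problem set-up

### A. Definitions

Let $\Omega$ be the set of observed positions, $m=|\Omega|$, and let $P_\Omega$ replace all other entries by zero. Let $\mathcal M_r$ be the manifold of real $n_1\times n_2$ matrices of rank $r$. We use the following notions from [1].

**Definition II.1.** A matrix $\bar Y\in\mathcal M_r$ is *globally identifiable* from $\Omega$ if it is the only real solution of
$$\operatorname{rank}(Y)\le r,\qquad P_\Omega(Y)=P_\Omega(\bar Y).\tag{1}$$
It is *locally identifiable* if it is an isolated solution of (1). It is *well-posed* if $P_\Omega$ is injective on the tangent space to $\mathcal M_r$ at $\bar Y$.

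Global identifiability says that $\bar Y$ is the unique minimum rank completion of its observed entries. Local identifiability allows distant completions, possibly of lower rank.

Let $m_{\rm loc}(n_1,n_2,r)$ and $m_{\rm glob}(n_1,n_2,r)$ be the least values of $|\Omega|$ for which some $\bar Y\in\mathcal M_r$ is locally, respectively globally, identifiable.

### B. Elementary bounds

If the leading $r\times r$ block is invertible, the first $r$ rows and columns determine a matrix of rank $r$. Hence
$$m_{\rm loc}\le m_{\rm glob}\le d_r.\tag{2}$$
Over $\mathbb C$ both would be equalities, since each equation lowers the local dimension by at most one.

Both kinds of identifiability are preserved if we append a zero column and observe it in $r$ linearly independent rows. Hence both minima satisfy
$$m_\bullet(n_1,n_2,r)\le m_\bullet(n_1,n_1,r)+r(n_2-n_1),\qquad n_1\le n_2.\tag{3}$$

## III. Main theoretical results

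### A. A lower bound for every matrix

**Theorem III.1 (Necessary number of entries).** *If $\bar Y\in\mathcal M_r$ is locally identifiable from $\Omega$, then $m\ge\min\{d_r,\ rn_2+n_1\}$.*

### B. Local uniqueness

Let $2\le r\le n-2$. Define an $n\times n$ matrix and a pattern of $r+1$ cyclic diagonals by
$$\bar Y_{ij}:=f(j-i),\qquad f(d):=\prod_{l=1}^{r-1}\frac{\sin((d+l)\pi/n)}{\sin(l\pi/n)},\tag{4}$$
$$\Omega:=\{(i,j):\ j-i\equiv d\!\!\pmod n\ \text{ for some } 1-r\le d\le1\}.\tag{5}$$

**Theorem III.2 (Tightness of the lower bound).** *The matrix (4) has rank $r$ and is locally identifiable from the $(r+1)n$ entries (5). Consequently, for all $1\le r\le n_1\le n_2$,*
$$m_{\rm loc}(n_1,n_2,r)=\min\{r(n_1+n_2-r),\ rn_2+n_1\}.\tag{6}$$

For the sizes $n=1000$ and $m=20000$ used as an illustration in [1], well-posed solutions have rank at most 10. By (6), the largest rank of a locally unique solution is 19.

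### C. Global uniqueness

Theorem III.2 says nothing about distant solutions, and these can form families of large dimension. Nevertheless, global uniqueness has the same cost to first order. Put $\kappa:=265/266$.

**Theorem III.3 (Global uniqueness with half the entries).** *For every $r$ there is $n_0(r)$ such that, for $n_2\ge n_1\ge n_0(r)$,*
$$m_{\rm glob}(n_1,n_2,r)\le rn_2+17\,r^{\kappa}n_1.\tag{7}$$
*Together with Theorem III.1, this gives*
$$\lim_{r\to\infty}\liminf_{n\to\infty}\frac{m_{\rm glob}(n,n,r)}{r(2n-r)}
=\lim_{r\to\infty}\limsup_{n\to\infty}\frac{m_{\rm glob}(n,n,r)}{r(2n-r)}=\frac12 .$$

The constants are not optimized, and (7) improves on (2) only for very large $r$.

The construction has two parts. In a factorization $Y=UV^\top$, an entry prescribes one inner product for one row and one column. We first allow an arbitrary bi-affine equation in its place.

**Definition III.1.** A *system of type $(p,h)$* has unknown vectors $s_1,\dots,s_p,t_1,\dots,t_p\in\mathbb R^h$ and two kinds of equations. A *local equation* is a homogeneous linear equation in one of the vectors. A *pair equation* has the form
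$$\phi_{ij}(s_i,t_j):=\begin{pmatrix}s_i\\1\end{pmatrix}^{\!\top}E_{ij}\begin{pmatrix}t_j\\1\end{pmatrix}=0,\qquad\text{where }\phi_{ij}(0,0)=0 .$$
Each pair $(i,j)$ carries at most one equation. The system is *rigid* if zero is its only real solution.

**Proposition III.1 (Rigid systems with few equations).** *For every $D=2^K$, $K\ge1$, there is a rigid system of some type $(p,h)$, with $ph\le D^{265}$, that has at most $(1+3/D)ph$ equations.*

Such a system has about half as many equations as unknowns. It can be realized by inner products in dimension $2p(h+1)$, but then most coordinates must be known in advance, at the cost of one entry each.

To avoid this cost, we cut each vector into blocks and determine the blocks successively, using many copies of the system. Rows with many undetermined blocks are matched with columns that have few. The unknowns that are not in use can then be placed in orthogonal subspaces.

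**Proposition III.2 (Realization by inner products).** *Suppose that a rigid system of type $(p,h)$ has at most $(1+\varepsilon)ph$ equations, $\varepsilon>0$, and let $r\ge H:=2p(h+1)$. Then for some $q\ge1$ there is a set of at most*
$$\big((1+2\varepsilon)r+2H\big)\,q$$
*equations in $u_1,\dots,u_q,v_1,\dots,v_q\in\mathbb R^r$ with exactly one real solution. Each equation prescribes the value of some $u_i^\top v_j$, or of $\ell^\top u_i$ or $\ell^\top v_j$ for a constant vector $\ell$.*

## IV. Statistical test for rank selection

The rank test of [1] compares a least squares statistic with the $\chi^2$ distribution on $m-d_r$ degrees of freedom. It assumes global identifiability and well-posedness. We consider what remains without the second assumption.

Let $Y^*\in\mathcal M_r$ and $M=P_\Omega(Y^*+N^{-1/2}Z)$, where $Z$ has independent standard normal entries. Fix any $\rho>\|Y^*\|$ and set
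$$T_N:=N\min\{\|P_\Omega(Y)-M\|^2:\ \operatorname{rank}(Y)\le r,\ \|Y\|\le\rho\}.$$
Unlike [1], we bound the parameter set, so that identifiability implies consistency.

**Proposition IV.1 (Degrees of freedom without well-posedness).**

*(i) If $Y^*$ is locally identifiable, then for every $x$,*
$$\limsup_{N\to\infty}\Pr(T_N>x)\le\Pr(\chi^2_{m-rn_2}>x).$$

*(ii) Let $n_1=n_2=n$ be large in terms of $r$. There is a pattern $\Omega$ for which almost every matrix in $\mathcal M_r$ is well-posed, and a globally identifiable $Y^*\in\mathcal M_r$, such that $m-d_r\le(r+17r^\kappa)n$ and, for every $x$,*
$$\liminf_{N\to\infty}\Pr(T_N>x)\ge\Pr(\chi^2_{2r(n-2r)}>x).$$

In (ii) we have $2r(n-2r)\ge m-(r+17r^\kappa)n-3r^2$. Thus the number $rn_2$ subtracted in (i) is optimal to first order for square matrices. For large fixed $r$, the test based on $m-d_r$ rejects this true model with a limiting probability that tends to one as $n$ grows.

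## V. Examples

### A. A locally unique $6\times6$ solution

For $n=6$ and $r=3$, the data (4)–(5) are
$$\begin{pmatrix}
1&2&*&*&0&0\\0&1&2&*&*&0\\0&0&1&2&*&*\\ *&0&0&1&2&*\\ *&*&0&0&1&2\\2&*&*&0&0&1
\end{pmatrix}.$$
The circulant matrix with first row $(1,2,2,1,0,0)$ is an isolated completion of rank 3. Here $m=24$ and $d_3=27$.

### B. A globally unique $7\times7$ solution

Let letters and stars denote the missing entries of
$$\left(\begin{array}{cccc|ccc}
1&0&0&0&x_4&1&0\\0&1&0&0&y_4&0&1\\0&0&1&0&0&-x_2&-y_2\\0&0&0&1&1&-1&-1\\ \hline
x_1&y_1&1&0&0&0&0\\1&0&1&-x_3&0&1&*\\0&1&1&-y_3&0&*&1
\end{array}\right).$$
The rank is 4 exactly when the lower right block is the product of the lower left and upper right blocks. The seven observed entries of that block give
$$x_1=x_2=x_3=x_4,\qquad y_1=y_2=y_3=y_4,\qquad x_1x_4+y_1y_4=0.$$
Hence all eight letters vanish, and the minimum rank completion is unique. Here $m=39$ and $d_4=40$.

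## VI. Conclusion

For real matrices, well-posedness can require almost twice as many entries as uniqueness does. We have found the exact minimum for local uniqueness and the leading term for global uniqueness. Matrices identified by fewer than $d_r$ entries are necessarily non-generic, and they are not Lipschitz stable by [1, Section III-B]. The second term in the global problem remains open: for $r\ge2$ and large $n$, our bounds place $m_{\rm glob}(n,n,r)/n-r$ between $1$ and $17r^\kappa$.

## Appendix

### Proof of Theorem III.1

We use induction on $n_1+n_2$, allowing $n_1,n_2\ge r$ in either order.

For each row, restriction to its observed positions is injective on the row space of $\bar Y$. Otherwise we could add small multiples of a nonzero kernel vector to that row. So every row, and likewise every column, has at least $r$ observed entries. If $\min(n_1,n_2)=r$, all entries are therefore observed and $m=d_r$.

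Let $n_1,n_2>r$. If every row and column has more than $r$ observed entries, then
$$m\ge(r+1)\max(n_1,n_2)\ge rn_2+n_1.$$

Suppose instead that some row has exactly $r$ observed entries, and delete it to obtain $\bar Y'$. The deleted row has a missing entry, which could be varied freely if $\bar Y'$ had rank $r-1$. Hence $\bar Y'$ has rank $r$.

Let $Y'$ be a rank $r$ completion of the remaining data, close to $\bar Y'$. Its row space is close to that of $\bar Y$, so restriction to the $r$ observed positions of the deleted row is still an isomorphism. Thus $Y'$ extends to a solution of (1) close to $\bar Y$, which forces $Y'=\bar Y'$. So $\bar Y'$ is locally identifiable from $m-r$ entries.

The same argument applies to a column. Deleting a row or a column lowers each of $d_r$ and $rn_2+n_1$ by at most $r$, which completes the induction. ∎

### Proof of Theorem III.2

Extend each $n\times n$ matrix to $\mathbb Z\times\mathbb Z$ by
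$$Y_{i+n,j}=Y_{i,j+n}=(-1)^{r-1}Y_{ij}.$$
This preserves rank. Since $f(d+n)=(-1)^{r-1}f(d)$, formula (4) then holds for all integers $i,j$. For $0\le a\le r$ and $0\le d\le n-r$ define
$$\Delta_{a,d}(i):=\det\,(Y_{i+k,\,i+d+l})_{0\le k,l<a},\qquad \Delta_{0,d}(i):=1.$$
These minors have period $n$ in $i$.

*Step 1: the minors of $\bar Y$ are positive.* Put $z_l:=\exp(\pi\sqrt{-1}\,(r+1-2l)/n)$ for $1\le l\le r$. Expanding the sines shows that $f(d)$ is a linear combination of $z_1^d,\dots,z_r^d$. Hence $\operatorname{rank}(\bar Y)\le r$.

For a partition $\mu$ with at most $r$ parts, the Schur polynomial is $s_\mu(z)=\det(z_l^{\mu_k+r-k})/\det(z_l^{r-k})$. Vandermonde's formula gives (cf. [10, (3.17)])
$$s_\mu(z)=\prod_{1\le k<l\le r}\frac{\sin((\mu_k-\mu_l+l-k)\pi/n)}{\sin((l-k)\pi/n)}.\tag{8}$$
In particular, $f(d)$ equals the complete symmetric polynomial $h_d(z)=s_{(d)}(z)$ for $d\ge0$. Both $f(d)$ and $h_d(z)$ vanish for $-r<d<0$.

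The Jacobi–Trudi identity $s_\mu=\det(h_{\mu_k-k+l})$ [13, Section I.3] now shows that, for $\bar Y$, the minor $\Delta_{a,d}(i)$ equals $s_\mu(z)$, where $\mu$ has $a$ parts equal to $d$. For this $\mu$ all angles in (8) lie in $(0,\pi)$. So the minors are positive, and $\bar Y$ has rank $r$.

Let $Y$ be any solution of (1) for which all $\Delta_{a,d}(i)$ are positive. This includes every solution near $\bar Y$. We show that $Y=\bar Y$. Write
$$G_{a,d}:=\Big(\prod_{i=1}^n\Delta_{a,d}(i)\Big)^{1/n},$$
and let $\bar G_{a,d}$ be the same quantity for $\bar Y$.

*Step 2: $G=1$ on the boundary of the grid $[0,r]\times[0,n-r]$.* Clearly $G_{0,d}=1$. The observed zeros make the matrices defining $\Delta_{a,0}$ and $\Delta_{a,n-r}$ triangular. Since $Y_{ii}=1$, we get
$$G_{a,0}=1,\qquad G_{a,n-r}=G_{1,n-r}^{\,a}.$$
Factor $Y=UV^\top$ with $r$ columns, and extend the rows of $U$ and $V$ by the same sign rule. Then $\Delta_{r,d}(i)=\alpha(i)\beta(i+d)$, where $\alpha$ and $\beta$ are the absolute determinants of $r$ consecutive rows of $U$ and $V$. Both have period $n$, so $G_{r,d}=G_{r,0}=1$. Taking $d=n-r$ gives $G_{1,n-r}=1$, and hence $G_{a,n-r}=1$. The same holds for $\bar G$.

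*Step 3: a maximum principle.* At an interior grid point, the Desnanot–Jacobi identity reads
$$\Delta_{a,d}(i)\Delta_{a,d}(i+1)=\Delta_{a+1,d}(i)\Delta_{a-1,d}(i+1)+\Delta_{a,d+1}(i)\Delta_{a,d-1}(i+1).$$
For positive $x_i,y_i$, apply the AM–GM inequality to $x_i/(x_i+y_i)$ and to $y_i/(x_i+y_i)$. Adding the results gives
$$\prod_i(x_i+y_i)^{1/n}\ge\prod_ix_i^{1/n}+\prod_iy_i^{1/n},$$
with equality only if $y_i/(x_i+y_i)$ is independent of $i$. Therefore
$$G_{a,d}^2\ge G_{a+1,d}G_{a-1,d}+G_{a,d+1}G_{a,d-1}.\tag{9}$$
For $\bar G$ this is an equality, because the minors of $\bar Y$ do not depend on $i$. So $\lambda:=G/\bar G$ satisfies
$$\lambda_{a,d}^2\ge w_{a,d}\,\lambda_{a+1,d}\lambda_{a-1,d}+(1-w_{a,d})\,\lambda_{a,d+1}\lambda_{a,d-1}$$
for some $w_{a,d}\in(0,1)$.

If an interior point attains the minimum of $\lambda$, so do its four neighbors. Then all interior points and some boundary point attain it. By Step 2, the minimum is therefore 1. The entries $Y_{i,i+1}$ are observed, so the interior point $(1,1)$ attains this minimum. Hence $\lambda\equiv1$, and (9) is an equality.

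*Step 4: the equality case.* For $a=1$ and $1\le d<n-r$, equality implies that
$$\frac{Y_{i,i+d+1}\,Y_{i+1,i+d}}{Y_{i,i+d}\,Y_{i+1,i+d+1}}$$
is independent of $i$. The diagonals with offsets 0 and 1 are constant. By induction, so is every diagonal with offset $d\le n-r$, and its value is $G_{1,d}=\bar G_{1,d}=f(d)$. The remaining diagonals are observed. Thus $Y=\bar Y$.

Finally, $rn_2+n_1\le d_r$ holds exactly when $2\le r\le n_1-2$. Formula (6) follows from Theorem III.1, (2) and (3). ∎

### Proof of Proposition III.1

*Step 1: a graph.* Let $J:=24K$. There is a set $\mathcal C$ of $D$ words in $\{\pm1\}^J$ with the following property: whenever $c,c',c''\in\mathcal C$ and $c\notin\{c',c''\}$, at least $K$ positions $l$ satisfy $c'_l=c''_l=-c_l$.

To see this, choose $D$ words independently and uniformly. For a fixed admissible triple of indices, the positions qualify independently, each with probability at least $1/4$. Their number $W$ satisfies
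$$\Pr(W<K)\le2^K\,\mathbb E\,2^{-W}\le2^K(7/8)^{24K}<D^{-3}.$$
A union bound gives the property, which also forces the words to be distinct.

Let $\Gamma$ be the $D$-regular bipartite graph with both sides $\mathbb Z_3^J$, in which a left vertex $a$ is adjacent to a right vertex $b$ if $b-a\in\mathcal C$. Adjacent vertices agree in no position. Along a path $a',b,a,b'$ with $a'\ne a$ and $b'\ne b$, we have $b'-a'=c'-c+c''$ with $c\notin\{c',c''\}$. So the endpoints $a'$ and $b'$ agree in at least $K$ positions.

*Step 2: the unknowns.* Let $x$ range over all arrays $\{1,\dots,J\}\times\mathbb Z_3\to\{1,\dots,8\}$. Write $x\backslash a$ for the array with the cells $(l,a_l)$ erased. Note that $x\backslash a$ determines $a$. Both the vectors $s$ and the vectors $t$ are indexed by these erased arrays.

For each edge $(a,b)$ and each $x$, introduce a coordinate $s(a,b,x)$ of $s_{x\backslash a}$ and a coordinate $t(a,b,x)$ of $t_{x\backslash b}$. Then
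$$p=3^J8^{2J},\qquad h=D\,8^J,\qquad ph=D\cdot1536^{24K}\le D^{265}.$$

*Step 3: the equations.* There are three families.

(a) Impose $s(a,b,x)=t(a,b,x)$ for every edge and every $x$. The vertices $a$ and $b$ erase disjoint sets of cells, so the pair $(x\backslash a,x\backslash b)$ determines $(a,b,x)$. These $ph$ equations therefore lie on distinct pairs.

(b) Impose $\sum_{b\sim a}s(a,b,x)=0$ for all $(a,x)$, and $\sum_{a\sim b}t(a,b,x)=0$ for all $(b,x)$. These are $2ph/D$ local equations.

(c) For every $x$ and every path $a',b,a,b'$ as above, attach the monomial $s(a',b,x)\,t(a,b',x)$ to the pair $(x\backslash a',x\backslash b')$. For each pair that receives monomials, require their sum to vanish.

No pair in (c) occurs in (a), because $a'$ and $b'$ are not adjacent. There are at most $3^JD^3$ choices of $(a',b')$. Each gives at most $8^{3J-K}$ pairs, since at least $K$ cells are erased by both. As $8^K=D^3$, family (c) has at most $ph/D$ equations. The total is at most $(1+3/D)ph$.

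*Step 4: rigidity.* Add all the equations in (c):
$$0=\sum_x\sum_{(a,b)\in\Gamma}\Big(\sum_{a'\sim b,\ a'\ne a}s(a',b,x)\Big)\Big(\sum_{b'\sim a,\ b'\ne b}t(a,b',x)\Big).$$
By (a) and (b), both inner sums equal $-s(a,b,x)$. Hence $\sum s(a,b,x)^2=0$, and all unknowns vanish. ∎

### Proof of Proposition III.2

*Step 1: one copy of the system.* Let $E$ be the square matrix of order $p(h+1)$ with blocks $E_{ij}$, where $E_{ij}=0$ if the pair has no equation. Define $H\times(h+1)$ matrices $A_i,B_j$ by
$$[A_1\ \cdots\ A_p]=\begin{pmatrix}I\\0\end{pmatrix},\qquad [B_1\ \cdots\ B_p]=\begin{pmatrix}E\\I\end{pmatrix}.$$
They have full column rank, and $A_i^\top B_j=E_{ij}$.

Let $L$ be the largest integer with $(L-1)h+H\le r$. Then $r-H<Lh<r$. For $1\le k\le L$, the *block* $\xi^{(k)}$ of $\xi\in\mathbb R^r$ consists of coordinates $(k-1)h+1,\dots,kh$.

Put $k':=L+1-k$. Choose mutually orthogonal subspaces $X_k,X'_k,Z_k\subset\mathbb R^r$ of dimensions $(k-1)h$, $(k'-1)h$ and $H$. Identify $Z_k$ isometrically with $\mathbb R^H$. Choose an invertible $r\times r$ matrix $Q_{ki}$ such that:

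- its first $(k-1)h$ columns are a basis of $X_k$;
- its next $h$ columns are the first $h$ columns of $A_i$;
- its last column is the last column of $A_i$.

Define $Q'_{kj}$ in the same way from $k'$, $X'_k$ and $B_j$.

Call $(\xi,\eta)$ *$k$-admissible* if all coordinates of $\xi$ after block $k$, and all coordinates of $\eta$ after block $k'$, vanish. In that case
$$Q_{ki}(e_r+\xi)\in X_k+A_i\begin{pmatrix}\xi^{(k)}\\1\end{pmatrix},\qquad Q'_{kj}(e_r+\eta)\in X'_k+B_j\begin{pmatrix}\eta^{(k')}\\1\end{pmatrix}.$$
Orthogonality gives
$$\big\langle Q_{ki}(e_r+\xi),\,Q'_{kj}(e_r+\eta)\big\rangle=\phi_{ij}(\xi^{(k)},\eta^{(k')}).\tag{10}$$

*Step 2: triangular form.* Call an invertible upper triangular matrix $R$ *normalized* if $Re_r=\mathbf 1$. Almost every $r\times r$ matrix is a lower triangular matrix times a normalized one. Indeed, it has an LU factorization in which the last column of the upper factor has no zero entry, and we can rescale the rows of that factor.

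Let $\Pi$ reverse the order of the coordinates. The maps $C\mapsto CQ_{ki}$ and $C\mapsto\Pi C^{-\top}Q'_{kj}$ are diffeomorphisms of $GL_r(\mathbb R)$. So one choice of $C$ makes all these finitely many matrices factor in this way. Conjugation by $\Pi$ exchanges lower and upper triangular matrices. Hence
$$CQ_{ki}=g_{ki}R_{ki},\qquad C^{-\top}Q'_{kj}=(g'_{kj})^{-\top}\,\Pi R'_{kj},$$
with $g_{ki},g'_{kj}$ lower triangular and $R_{ki},R'_{kj}$ normalized.

Let $S_{ki}$ be diagonal block $k$ of $R_{ki}^{-1}$, and let $S'_{kj}$ be diagonal block $k'$ of $(R'_{kj})^{-1}$. Both are invertible. If $(\xi,\eta)$ is $k$-admissible, so is $(R_{ki}^{-1}\xi,(R'_{kj})^{-1}\eta)$. Applying (10) to the latter pair gives
$$\big\langle g_{ki}(\mathbf 1+\xi),\,(g'_{kj})^{-\top}\Pi(\mathbf 1+\eta)\big\rangle=\phi_{ij}\big(S_{ki}\xi^{(k)},\,S'_{kj}\eta^{(k')}\big).\tag{11}$$

*Step 3: assembling the copies.* Let $\mathcal G$ be the direct product of the group of invertible lower triangular matrices and $\mathbb Z$. We call the second component *time*. Let $\Sigma\subset\mathcal G$ be the finite set of all elements
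$$\gamma_{ki}:=(g_{ki},k),\qquad\gamma'_{kj}:=(g'_{kj},k').$$

Solvable groups satisfy the Følner condition [14, Chapter 4]: for every finite subset $\Sigma$ and every $\delta>0$, there is a finite nonempty subset $F$ with $|F\Sigma|\le(1+\delta)|F|$. The group $\mathcal G$ is solvable. Fix such an $F$ for $\delta=\varepsilon/2$.

For $1\le i,j\le p$ and $x=(g,\tau)\in F\Sigma$, introduce unknown vectors, written as
$$u_{i,x}=g(\mathbf 1+\xi_{i,x}),\qquad v_{j,x}=g^{-\top}\Pi(\mathbf 1+\eta_{j,x}).$$
There are $q:=p|F\Sigma|\ge p|F|$ vectors of each kind.

For $y\in F$ and $1\le k\le L$, the *cell* $(y,k)$ consists of block $k$ of each $\xi_{i,y\gamma_{ki}}$ and block $k'$ of each $\eta_{j,y\gamma'_{kj}}$. Its time is the time of $y$. A block lies in at most one cell, since its indices determine $k$ and $y$. We impose the following equations.

(a) Each coordinate of a vector $\xi_{i,x}$ or $\eta_{j,x}$ that lies in no cell is zero.

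(b) In each cell $(y,k)$, the local equations of the rigid system hold for
$$s_i:=S_{ki}\,\xi^{(k)}_{i,y\gamma_{ki}},\qquad t_j:=S'_{kj}\,\eta^{(k')}_{j,y\gamma'_{kj}}.$$

(c) In each cell $(y,k)$, we have $\langle u_{i,y\gamma_{ki}},v_{j,y\gamma'_{kj}}\rangle=0$ for each pair $(i,j)$ that carries an equation.

Each equation in (a) and (b) is affine in a single vector $u$ or $v$, as required. Family (a) has
$$2p\,(r|F\Sigma|-Lh|F|)\le(\varepsilon r+2H)\,q$$
equations. Families (b) and (c) together have at most $(1+\varepsilon)phL|F|\le(1+\varepsilon)rq$. This gives the stated count.

*Step 4: uniqueness.* For $y=(g,\tau)$, the factors $g$ and $g^{-\top}$ cancel in the inner product in (c), leaving the left side of (11). In particular, setting every $\xi$ and $\eta$ to zero gives a solution.

Given any real solution, we show by induction on time that every cell vanishes. Consider a cell $(y,k)$ of time $\tau$. The index $y\gamma_{ki}$ has time $\tau+k$. If a block $l>k$ of $\xi_{i,y\gamma_{ki}}$ lies in a cell, that cell has time $\tau+k-l<\tau$, so the block vanishes by induction. All other coordinates after block $k$ vanish by (a). In the same way, $\eta_{j,y\gamma'_{kj}}$ vanishes after block $k'$.

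Thus (11) applies, and (b) and (c) say that $(s_i,t_j)$ solves the rigid system. Hence all $s_i$ and $t_j$ are zero, and the cell vanishes. Together with (a), this shows that every $\xi$ and $\eta$ is zero. ∎

### Proof of Theorem III.3

By (3) we may take $n_1=n_2=n$. If $r<2^{268}$, then $17r^\kappa\ge r$, and (7) follows from (2).

Otherwise let $D\ge2$ be the largest power of two with $4D^{266}\le r$. Apply Propositions III.1 and III.2 with $\varepsilon=3/D$, noting that $H\le4D^{265}\le r/D$. We obtain $\mu$ equations in $q+q$ vectors with a unique solution $(\bar u,\bar v)$, where
$$\mu/q\le r+8r/D\le r+16\cdot4^{1/266}\,r^\kappa<r+17r^\kappa.\tag{12}$$
The numbers $\mu$ and $q$ do not depend on $n$.

Put $b:=\lfloor(n-r-\mu)/q\rfloor$. Form an $n\times r$ matrix $\bar U$ whose rows are $e_1,\dots,e_r$, then $b$ copies of $\bar u_1,\dots,\bar u_q$, and then between $\mu$ and $\mu+q$ *auxiliary* rows. The auxiliary rows list the constant vectors $\ell$ from the equations on $\ell^\top v_j$, padded with zero rows. Form $\bar V$ in the same way with $u$ and $v$ exchanged. The matrix $\bar Y:=\bar U\bar V^\top$ has rank $r$. Observe:

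- its leading block $I_r$;
- the first $r$ entries of each auxiliary row and each auxiliary column;
- for each copy and each of the $\mu$ equations, the entry that equals the prescribed inner product.

Any solution $Y$ of (1) has leading block $I_r$. So $Y=UV^\top$, where $U$ consists of the first $r$ columns of $Y$ and $V^\top$ of its first $r$ rows. The second group of observations fixes the auxiliary rows of $U$ and $V$. The third then says that every copy satisfies the $\mu$ equations. Hence $U=\bar U$ and $V=\bar V$.

The number of observations is at most $n\mu/q+r^2+2r(\mu+q)$. By (12), this is at most $(r+17r^\kappa)n$ for large $n$. ∎

### Proof of Proposition IV.1

We use the same $Z$ for all $N$, argue for fixed $Z$, and then apply Fatou's lemma.

(i) Let $\mathcal L$ be the space of matrices whose columns lie in the column space of $Y^*$. It has dimension $rn_2$, contains $Y^*$, and consists of matrices of rank at most $r$. Local identifiability makes $P_\Omega$ injective on $\mathcal L$. The least squares fit within $\mathcal L$ tends to $Y^*$, so it is feasible for large $N$. Then
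$$T_N\le\operatorname{dist}^2(P_\Omega Z,P_\Omega\mathcal L),$$
and the right side has distribution $\chi^2_{m-rn_2}$.

(ii) Take $\bar Y$ of order $n-r$ and its pattern from Theorem III.3. Append $r$ zero rows and $r$ zero columns, all fully observed. The resulting $Y^*$ is globally identifiable.

Exactly $d_r$ observations were added, so $m-d_r\le(r+17r^\kappa)n$. A matrix in $\mathcal M_r$ whose trailing $r\times r$ block is invertible is a smooth function of the added entries. Hence almost every matrix is well-posed.

A minimizer $\hat Y_N$ satisfies $\|P_\Omega(\hat Y_N-Y^*)\|\le2N^{-1/2}\|Z\|$. Compactness and global identifiability give $\hat Y_N\to Y^*$. For large $N$, its leading block of order $n-r$ therefore has rank $r$. The rows of its lower left block then lie in the row space of the leading block, and the columns of its upper right block lie in the column space.

The orthogonal projections onto these two spaces converge to the projections $P_{\rm row}$ and $P_{\rm col}$ for $\bar Y$. Let $Z_1$ and $Z_2$ be the lower left and upper right blocks of $Z$. Keeping only the residuals in those blocks, we obtain
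$$\liminf_{N\to\infty}T_N\ge\|Z_1(I-P_{\rm row})\|^2+\|(I-P_{\rm col})Z_2\|^2.$$
The right side has distribution $\chi^2_{2r(n-2r)}$. ∎
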